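\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\begin{document}
\title{On the Worst-Case Convergence Time of Discrete Opinions\\ with and without Social Media Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the asynchronous opinion dynamics of Auletta, Coppola and Ferraioli, in which $n$ agents hold opinions on a grid of step $\delta$ and best-respond, in an arbitrary order, to their neighbours and to a personalized recommendation of strength $b$. When $b$ and the edge weights are integers and the total edge weight is $W$, their potential function shows that the dynamics stops within $O((W+bn)/\delta^2)$ steps. We ask how far this bound can be improved.

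We prove the bound $O\big(W/\delta^{3/2}+(\sqrt{bnW}+bn)/\delta^2\big)$, and we match it on unweighted networks of size at least a fixed polynomial in $1/\delta$ in two settings. Without recommendations, the worst-case convergence time with $m$ edges is $\Theta(m/\delta^{3/2})$. With $b=1$, it is $\Theta(\sqrt{nm}/\delta^2)$ whenever $n\le m\le n/\delta$.

Thus, on sparse networks, a recommendation that counts as much as one friend raises the worst-case exponent of $1/\delta$ from $3/2$ to $2$, and makes the potential bound tight.
\end{abstract}

\section{Introduction}
The users of a social media platform are exposed both to their friends and to content that the platform selects for them. Moreover, they often express their opinions on a finite scale, such as a rating or the answer to a poll. \citet{acf} proposed a model with both features. Opinions are the multiples of a \emph{discretization factor} $\delta$ in $[-1,1]$, and the platform shows each agent the element of $\{-1,0,1\}$ that is closest to her opinion. An agent updates by averaging the opinions of her neighbours together with this recommendation, which has weight $b$, and rounding the result to the grid.

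When agents update one at a time, this process always reaches a stable profile, and it is natural to ask how long this takes. With exponentially large weights it may take exponentially many steps \citep[Theorem~6]{acf}. With $n$ agents, integer $b$, and integer weights at most $w_{\max}$, it takes $O((bn+w_{\max}n^2)/\delta^2)$ steps \citep[Theorem~7]{acf}. The proof of the latter result in fact gives
\begin{equation}
\label{eq:old}
O\big((W+bn)/\delta^2\big),
\end{equation}
where $W$ is the total edge weight: there is a potential function of size $O(W+bn)$ that loses at least $\delta^2$ at each step. To our knowledge, no better general bound is known, and no lower bound explains the factor $1/\delta^2$.

There are reasons to doubt that this factor is needed. A large potential requires large disagreements, and these cause large moves, each of which consumes much more than $\delta^2$. For \eqref{eq:old} to be tight, a constant fraction of the potential must instead be spent in portions of order $\delta^2$. One may also expect recommendations to shorten the process, since they draw every agent towards one of three fixed values. We show that the first doubt is justified when recommendations are absent or weak, and that the second expectation is wrong in the worst case.

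\paragraph*{Our Contribution}
We first prove that, for integer $b$ and integer weights, every order of updates reaches a stable profile within
\begin{equation}
\label{eq:new}
O\left(\frac{W}{\delta^{3/2}}+\frac{\sqrt{bnW}+bn}{\delta^2}\right)
\end{equation}
steps (Theorem~\ref{thm:upper}). This is never worse than \eqref{eq:old}, and it is better by a factor of order $1/\sqrt\delta$ when $b$ is at most $\delta$ times the average weighted degree. The main tool is an inequality for linear averaging in an arbitrary order (Lemma~\ref{lem:variation}): the vector of the total distances travelled by the agents has no more energy than the initial profile.

We then show that \eqref{eq:new} is tight on unweighted networks in two settings. For $b=0$ and $m\ge\sqrt{2/\delta}$, the worst-case convergence time with $m$ edges is $\Theta(m/\delta^{3/2})$, and it is attained on forests (Theorem~\ref{thm:zero}). For $b=1$, the worst-case convergence time with $n$ agents and $m$ edges is $\Theta(\sqrt{nm}/\delta^2)$, provided that $n\le m\le n/\delta$ and $n$ is at least a constant times $\delta^{-7}$ (Theorem~\ref{thm:one}). At $m=n$ this matches \eqref{eq:old}, and at $m=n/\delta$ it meets the value $m/\delta^{3/2}$ of the dynamics without a platform.

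The last construction uses the personalization of recommendations. We attach to an agent a group of neighbours whose recommendations switch one after the other as she moves. Together they cancel the resistance of her other neighbours, so that a change of opinion can cross a tree of depth $\Theta(\log(1/\delta))$ with only a constant-factor loss.

All our results concern the worst order of updates. The lower bounds use orders that keep some agents waiting for a long time, and the hidden constant in the lower bound for $b=1$ is extremely small.

\paragraph*{Related Works}
The model descends from the averaging process of \citet{degroot} and from its discrete versions \citep{fgv,cko}. Threshold recommendations for continuous opinions were studied by \citet{candogan}. Another discretization of averaging, designed for robust learning, is analyzed by \citet{granular}.

The convergence bounds of \citep{acf} are the closest to our work. They adapt those of \citet{fgv} for two opinions, where the dependence on $\delta$ does not arise. Also for two opinions, \citet{fkw} proved that sequential majority dynamics takes $\Theta(n^2)$ steps in the worst order, and \citet{papp} gave exponential lower bounds for weighted minority processes.

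For continuous opinions and random updates, \citet{berenbrink} bound the time to $\delta$-stability of Hegselmann--Krause systems by a potential argument that also gives a factor $1/\delta^2$. Sharp bounds on the consensus time of randomly updated averaging are due to \citet{epp} and to \citet{anp}. For averaging over arbitrarily changing graphs, \citet{chazelle} bounds the number of steps in which some neighbours differ by at least $\varepsilon$. His bounds are polylogarithmic in $1/\varepsilon$ for fixed $n$, but exponential in $n$, so they address the regime opposite to ours.

We borrow several ideas. Reversing all earlier agents each time a new one is released is the scheme behind the quadratic bound of \citep{fkw}, and chains of gadgets that switch one another appear in \citep{fgv,acf}. The truncated square in Section~\ref{sec:upper} is the loss function of \citet{huber}. Adding up many switches with staggered thresholds is as in the hysteresis model of \citet{preisach}, and we remove weights by a standard graph lift.

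\section{The Model}
\label{sec:model}
We use the asynchronous model of \citep{acf}. There are $n$ agents, who are the vertices of an undirected graph $G=(V,E,w)$ without loops. The edge weights $w_{ij}$ are positive integers, and $w_{ij}=0$ for non-adjacent agents. We write $d_i=\sum_j w_{ij}$ and $W=\sum_{e\in E}w_e$. The network is \emph{unweighted} if all edges have weight $1$. The strength $b$ of the social media is a non-negative integer.

Opinions lie in $\Theta=\{-1,-1+\delta,\ldots,1-\delta,1\}$, where $1/\delta\ge2$ is an integer. The recommendation for opinion $y$ is $s(y)=1$ if $y>1/2$, $s(y)=-1$ if $y<-1/2$, and $s(y)=0$ otherwise. So $s(y)$ is a point of $\Omega=\{-1,0,1\}$ nearest to $y$. In a profile $\bfx\in\Theta^n$, the cost of opinion $y$ for agent $i$ is
\[
c_i(y,\bfx)=b\,(y-s(x_i))^2+\sum_j w_{ij}(y-x_j)^2 .
\]
Agent $i$ is \emph{stable} if $x_i$ minimizes $c_i(\cdot,\bfx)$ over $\Theta$. A \emph{step} selects an unstable agent and replaces her opinion with a minimizer. A \emph{run} is a sequence of steps from an arbitrary initial profile. We denote by $T_b(n,m,\delta)$ the largest length of a run on an unweighted network with at most $n$ agents and at most $m$ edges. Constants hidden by asymptotic notation are absolute.

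Agents with $b+d_i=0$ never move, and we ignore them. For the others we define the \emph{pull} $F_i$ and the \emph{target} $\mu_i\in[-1,1]$ by
\[
F_i=b\,(s(x_i)-x_i)+\sum_j w_{ij}(x_j-x_i),
\qquad
\mu_i=x_i+\frac{F_i}{b+d_i}=\frac{b\,s(x_i)+\sum_j w_{ij}x_j}{b+d_i}.
\]
The cost $c_i(y,\bfx)$ equals $(b+d_i)(y-\mu_i)^2$ plus a term independent of $y$. This gives the following fact, which we use throughout.

\begin{observation}
\label{obs:pull}
Agent $i$ is stable if and only if $|F_i|\le(b+d_i)\delta/2$. An unstable agent moves in the direction of $F_i$, to an opinion within $\delta/2$ of $\mu_i$.
\end{observation}

We also recall the potential function of \citep{acf}, with its short proof.

\begin{lemma}[\citep{acf}]
\label{lem:potential}
Every step decreases $\Phi(\bfx)=\sum_{\{i,j\}\in E}w_{ij}(x_i-x_j)^2+b\sum_i(x_i-s(x_i))^2$ by at least $\delta^2$.
\end{lemma}
\begin{proof}
Let $i$ move to $y$. Since $|y-s(y)|\le|y-s(x_i)|$, the decrease is at least $c_i(x_i,\bfx)-c_i(y,\bfx)$. This is a positive integer multiple of $\delta^2$.
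\end{proof}

Hence every run can be extended to one that ends in a stable profile, and $T_b(n,m,\delta)$ is the worst-case convergence time. For the same reason we can always \emph{settle} a set $S$ of agents, that is, select unstable agents of $S$ until all of $S$ is stable, without moving anybody else.

\section{An Upper Bound for General Networks}
\label{sec:upper}
We will compare a run with a linear process that updates the agents in the same order. The linear process has no rounding and no recommendations. Instead, each agent $i$ is attracted to $0$ with weight
\[
\kappa_i=b+\delta d_i ,
\]
which is the order of magnitude of the two effects that we have removed. Let $D_i=d_i+\kappa_i$, let $A$ be the symmetric matrix with $A_{ii}=D_i$ and $A_{ij}=-w_{ij}$ for $i\ne j$, and define the \emph{energy} of $\bfv\in\mathbb R^n$ as
\[
Q(\bfv)=\bfv^{\top}A\bfv=\sum_{\{i,j\}\in E}w_{ij}(v_i-v_j)^2+\sum_i\kappa_iv_i^2\ \ge 0 .
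\]
If $\bfv$ and $\bfv'$ differ only in coordinate $i$, then expanding the square gives
\begin{equation}
\label{eq:coord}
(A\bfv')_i=(A\bfv)_i+D_i(v_i'-v_i),
\qquad
Q(\bfv)-Q(\bfv')=\frac{(A\bfv)_i^2-(A\bfv')_i^2}{D_i}.
\end{equation}

\subsection{Preliminary Results}
Fix $\bff^0\in\mathbb R^n$ and a sequence of agents $i_1,\ldots,i_T$. The \emph{linear process} obtains $\bff^t$ from $\bff^{t-1}$ by replacing coordinate $i=i_t$ with $\sum_jw_{ij}f_j^{t-1}/D_i$. Thus $(A\bff^t)_{i_t}=0$. We write $\Delta_t=f^t_{i_t}-f^{t-1}_{i_t}$.

The first lemma bounds the total distance travelled by the agents, however often they change direction.

\begin{lemma}
\label{lem:variation}
Let $u_i=\sum_{t=1}^T|f_i^t-f_i^{t-1}|$. Then $Q(\bfu)\le Q(\bff^0)-Q(\bff^T)$.
\end{lemma}
\begin{proof}
Let $u_j^t=\sum_{\tau>t}|f_j^\tau-f_j^{\tau-1}|$, so that $\bfu^0=\bfu$ and $\bfu^T=\mathbf 0$. Fix $t\ge1$, let $i=i_t$, and let $t=t_0<t_1<\dots<t_p$ be the times from $t$ on at which $i$ is selected. At each of them, $D_if_i^{t_a}=\sum_jw_{ij}f_j^{t_a}$. Therefore
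\[
D_iu_i^t=\sum_{a=1}^pD_i\big|f_i^{t_a}-f_i^{t_{a-1}}\big|
\le\sum_jw_{ij}\sum_{a=1}^p\big|f_j^{t_a}-f_j^{t_{a-1}}\big|
\le\sum_jw_{ij}u_j^t ,
\]
that is, $(A\bfu^t)_i\le0$. The vector $\bfu^{t-1}$ is obtained from $\bfu^t$ by adding $|\Delta_t|$ to coordinate $i$. Hence
\[
Q(\bfu^{t-1})-Q(\bfu^t)=2|\Delta_t|\,(A\bfu^t)_i+D_i\Delta_t^2\le D_i\Delta_t^2=Q(\bff^{t-1})-Q(\bff^t),
\]
where the last equality follows from \eqref{eq:coord}. We conclude by summing over $t$.
\end{proof}

We now return to the opinion dynamics. Its potential can be written as
\[
\Phi(\bfx)=Q(\bfx)+\sum_i\psi_i(x_i),
\qquad\text{where }\ \psi_i(y)=b\min_{\omega\in\Omega}(\omega^2-2\omega y)-\delta d_iy^2 .
\]
On $[-1,1]$, the function $\psi_i$ takes values in $[-\kappa_i,0]$ and is $2\kappa_i$-Lipschitz. Define also
\[
h_i(R)=\begin{cases}R^2&\text{if }|R|\le4\kappa_i,\\ 8\kappa_i|R|-16\kappa_i^2&\text{otherwise.}\end{cases}
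\]
This function is $8\kappa_i$-Lipschitz and satisfies $h_i(R)\le R^2$. The next lemma says that the decrease in Lemma~\ref{lem:potential} survives when the square in \eqref{eq:coord} is truncated in this way.

\begin{lemma}
\label{lem:step}
Suppose that a step of agent $i$ leads from $\bfx$ to $\bfx'$, and let $R=(A\bfx)_i$ and $R'=(A\bfx')_i$. Then
\begin{equation}
\label{eq:step}
\frac{h_i(R)-R'^2}{D_i}+\psi_i(x_i)-\psi_i(x_i')\ge\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
If $|R|\le4\kappa_i$, then by \eqref{eq:coord} the left-hand side is $\Phi(\bfx)-\Phi(\bfx')$, and Lemma~\ref{lem:potential} applies.

Suppose that $|R|>4\kappa_i$, and let $\mu_i$ be the target of $i$ in $\bfx$. We have
\[
R'=(b+d_i)(x_i'-\mu_i)+b\,s(x_i)+\delta d_ix_i' .
\]
Since $|x_i'-\mu_i|\le\delta/2$ and $\delta(b+d_i)\le\kappa_i$, it follows that $|R'|\le\frac32\kappa_i$. Moreover, $|x_i'-x_i|=|R'-R|/D_i$. So the left-hand side of \eqref{eq:step} is at least
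\[
\frac{8\kappa_i|R|-16\kappa_i^2-\frac94\kappa_i^2-2\kappa_i\left(|R|+\frac32\kappa_i\right)}{D_i}
=\frac{6\kappa_i|R|-\frac{85}4\kappa_i^2}{D_i}\ge\frac{11\kappa_i^2}{4D_i}.
\]
This is at least $\delta^2$, because $\kappa_i\ge\delta(b+d_i)$, $D_i\le\frac32(b+d_i)$ and $b+d_i\ge1$.
\end{proof}

\subsection{Convergence Time}
\begin{theorem}
\label{thm:upper}
Given a network with $n$ agents and integer weights of total $W$, and an integer $b\ge0$, let $K=bn+2\delta W$. Then the length of every run is at most
\[
\frac{9\sqrt{K(4W+K)}}{\delta^2}=O\left(\frac{W}{\delta^{3/2}}+\frac{\sqrt{bnW}+bn}{\delta^2}\right).
\]
\end{theorem}
\begin{proof}
Observe that $K=\sum_i\kappa_i$. Let $\bfx^0,\ldots,\bfx^T$ be a run in which $i_t$ moves at step $t$. Consider the linear process with the same sequence of agents and with $\bff^0=\bfx^0$, and set $\bfg^t=\bfx^t-\bff^t$.

Fix $t$, and let $i=i_t$, $R=(A\bfx^{t-1})_i$ and $R'=(A\bfx^t)_i$. Since $(A\bff^t)_i=0$ and $(A\bff^{t-1})_i=-D_i\Delta_t$, equation \eqref{eq:coord} and the two properties of $h_i$ give
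\[
Q(\bfg^{t-1})-Q(\bfg^t)=\frac{(R+D_i\Delta_t)^2-R'^2}{D_i}
\ge\frac{h_i(R+D_i\Delta_t)-R'^2}{D_i}
\ge\frac{h_i(R)-R'^2}{D_i}-8\kappa_i|\Delta_t| .
\]
By Lemma~\ref{lem:step},
\[
\delta^2\le Q(\bfg^{t-1})-Q(\bfg^t)+\psi_i(x_i^{t-1})-\psi_i(x_i^t)+8\kappa_i|\Delta_t| .
\]
We sum over $t$. The energy terms add up to $-Q(\bfg^T)\le0$, since $\bfg^0=\mathbf 0$. The terms involving $\psi_i$ add up to at most $\kappa_i$. Hence
\[
T\delta^2\le K+8\sum_i\kappa_iu_i\le K+8\sqrt{K\sum\nolimits_i\kappa_iu_i^2}
\]
by the Cauchy--Schwarz inequality. Finally, Lemma~\ref{lem:variation} yields $\sum_i\kappa_iu_i^2\le Q(\bfu)\le Q(\bfx^0)\le4W+K$. This proves the first bound. The asymptotic form follows from $K(4W+K)\le10\delta W^2+6bnW+(bn)^2$.
\end{proof}

\begin{remark}
If $b$ and the weights have at most $k$ decimal digits, as in \citep[Theorem~7]{acf}, we can multiply them by $10^k$ without changing the dynamics. The bound then holds with an extra factor $10^k$.
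\end{remark}

For example, on unweighted networks with $b=1$, the bound $O(n^2/\delta^2)$ of \citep{acf} becomes $O(n^2/\delta^{3/2}+n^{3/2}/\delta^2)$.

\section{Lower Bounds}
Both constructions use a path whose agents hold alternating opinions. We release these agents one at a time, and each release sends the already released part of the path to the opposite side.

\subsection{Without Recommendations}
When $b=0$, it is enough to attach a star to the end of such a path.

\begin{theorem}
\label{thm:zero}
If $n\ge m\ge\sqrt{2/\delta}$, then $T_0(n,m,\delta)=\Theta(m/\delta^{3/2})$. The lower bound is attained on a forest.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $q=1/\delta$. We give a tree with at most $\sqrt{2q}$ agents and a run of length $\Omega(q^2)$. The theorem follows by taking $\lfloor m/\sqrt{2q}\rfloor$ disjoint copies. If $q<8$, one edge whose endpoints disagree suffices, so assume $q\ge8$.

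Let $\ell=\lfloor\sqrt{q/2}\rfloor$ and $v=\lfloor q/(4\ell)\rfloor\ge1$. Then $\ell^2\delta\le\frac12$, $\frac q{8\ell}\le v\le\frac q{4\ell}$, and $\ell+v\le\sqrt{2q}$. The tree consists of a path $z,p_1,\ldots,p_\ell$ and of $v-1$ leaves adjacent to $z$. Initially $p_j$ has opinion $(-1)^j$, while $z$ and the leaves have opinion $0$.

The run has one phase for each $j=\lceil\ell/2\rceil,\ldots,\ell$. In phase $j$, agent $p_j$ still has her initial opinion. We describe the case in which this is $1$, the other being its mirror image. As long as $x_z\le1/2$, we repeat the following round: settle $\{p_1,\ldots,p_{j-1}\}$, let $z$ move once, and let every leaf copy the opinion of $z$.

We check that $z$ can move. After settling, consider the $j$ differences between consecutive opinions along $z,p_1,\ldots,p_j$. Their average is $(1-x_z)/j\in[\frac1{2\ell},\frac4\ell]$. By Observation~\ref{obs:pull}, two consecutive differences are within $\delta$ of each other. So the first one is within $\ell\delta/2\le\frac1{4\ell}$ of the average. The leaves agree with $z$, and thus $F_z=x_{p_1}-x_z\in[\frac1{4\ell},\frac5\ell]$. Since $d_z=v$, we get $F_z/d_z\in[\delta,40\delta]$. Hence $z$ is unstable and moves up by at most $41\delta$, after which every leaf is unstable.

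The phase starts with $x_z\le0$ and ends with $x_z>1/2$. So it has at least $q/82$ rounds, each with at least $v$ steps. The run has length at least $\frac\ell2\cdot\frac q{82}\cdot\frac q{8\ell}=\Omega(q^2)$.
\end{proof}

\subsection{With Recommendations}
\label{sec:with}
From now on $b=1$. All initial opinions will be in $[0,1]$, and therefore all opinions stay in this interval. We measure them from the threshold of the platform. The \emph{offset} of agent $i$ is $\xi_i=x_i-\frac12$, and her recommendation has offset $\sigma_i=\frac12$ if $\xi_i>0$ and $\sigma_i=-\frac12$ otherwise. Thus
\[
F_i=\sigma_i-\xi_i+\sum_jw_{ij}(\xi_j-\xi_i),\qquad|\sigma_i-\xi_i|\le\tfrac12 .
\]

The plan is to place alternating paths at the bottom of a tree, and to pass each of their swings up to the root. At every level the swing is halved and the edge weight is roughly quadrupled. At the root the swing is of order $\delta$, and it moves many agents, each by a small amount. The difficulty is that an agent of the tree is held back by her idle neighbours. We first build a gadget that uses recommendations to cancel this effect. We work with integer weights, and remove them at the end.

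\subsubsection{The Gadgets}
The network contains two \emph{anchors}, with opinions $0$ and $1$, who are never selected. Let $\alpha$ and $\beta$ be integers such that
\begin{equation}
\label{eq:ab}
\alpha\ge4,\qquad\beta\ge(2\alpha+1)^3,\qquad(2\alpha+1)\beta\delta\le\tfrac12 .
\end{equation}

\begin{definition}
An \emph{$(\alpha,\beta)$-battery} of an agent $z$ consists of $2\alpha+1$ new agents, called \emph{satellites} and indexed by $j=-\alpha,\ldots,\alpha$. Satellite $j$ is joined to $z$ with weight $\beta$, to the anchor with opinion $1$ with weight $\alpha+j$, and to the anchor with opinion $0$ with weight $\alpha-j$. Edges of weight $0$ are omitted.
\end{definition}

A fixed neighbour with offset $0$ and weight $\beta$ would contribute $-\beta\xi_z$ to the pull on $z$. A battery contributes almost exactly the opposite.

\begin{lemma}
\label{lem:battery}
Assume \eqref{eq:ab}. If $|\xi_z|\le\alpha/\beta$ and all satellites of a battery of $z$ are stable, then
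\[
\Big|\sum_{j=-\alpha}^{\alpha}\beta(\xi_j-\xi_z)-\beta\xi_z\Big|\le3 .
\]
\end{lemma}
\begin{proof}
Let $\gamma=2\alpha+1$. The pull on satellite $j$ is
\begin{equation}
\label{eq:sat}
F_j=\sigma_j+j+\beta\xi_z-(\beta+\gamma)\xi_j .
\end{equation}
By stability, $|F_j|\le(\beta+\gamma)\delta/2\le\beta\delta\le\frac1{2\gamma}$. So $(\beta+\gamma)\xi_j$ differs from $j+\beta\xi_z$ by less than $1$. It follows that $|\xi_j|\le\gamma/\beta$, that $\sigma_j=\frac12$ when $j+\beta\xi_z\ge1$, and that $\sigma_j=-\frac12$ when $j+\beta\xi_z\le-1$.

There are $\alpha+\lfloor\beta\xi_z\rfloor$ indices with $j+\beta\xi_z\ge1$. Hence $\sum_j\sigma_j\ge\alpha+\lfloor\beta\xi_z\rfloor-\frac\gamma2\ge\beta\xi_z-\frac32$. Symmetrically, $\sum_j\sigma_j\le\beta\xi_z+\frac32$. Summing \eqref{eq:sat} over $j$ gives
\[
\sum_j\beta(\xi_j-\xi_z)=\sum_j\sigma_j-\gamma\sum_j\xi_j-\sum_jF_j .
\]
The last two terms have absolute value at most $\gamma^3/\beta\le1$ and $\frac12$, respectively, and the lemma follows.
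\end{proof}

\begin{definition}
For an integer $r\ge1$, an \emph{$(\alpha,\beta,r)$-hub} is an agent $z$ with $r$ disjoint $(\alpha,\beta)$-batteries, whose remaining edges, called \emph{external}, have total weight exactly $r\beta$. Its \emph{input} is $H=\sum_jw_{zj}\xi_j$, where the sum is over the external edges. Its \emph{amplitude} is $a=\alpha/(2\beta)$. The hub is \emph{high} if $\xi_z\in[a,a+2/\beta]$, and \emph{low} if $-\xi_z\in[a,a+2/\beta]$.
\end{definition}

Under \eqref{eq:ab}, both states can be realized on the grid, since $\delta\le2/\beta$. In both states, $|\xi_z|\le2a$. The next lemma shows that a hub can be switched by an input much smaller than $r\beta a=\alpha r/2$, the input that an ordinary agent with the same external edges would need in order to reach offset $a$.

\begin{lemma}
\label{lem:hub}
Assume \eqref{eq:ab}. If a hub is low and $6r\le H\le2\alpha r$, then it can be made high by steps of the hub and of its satellites only. Likewise, if it is high and $6r\le-H\le2\alpha r$, then it can be made low.
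\end{lemma}
\begin{proof}
We prove the first claim; the second follows by reversing signs. As long as $\xi_z<a$, we settle the satellites and then let $z$ move once. The input does not change in this process. Whenever $|\xi_z|\le2a=\alpha/\beta$ and the satellites are stable, the external edges contribute $H-r\beta\xi_z$ to $F_z$, and by Lemma~\ref{lem:battery} the batteries contribute $r\beta\xi_z$ up to an error of $3r$. The recommendation contributes at most $\frac12$ in absolute value. Therefore
\[
2r\le F_z\le(2\alpha+4)r .
\]
We have $1+d_z=1+(2\alpha+2)r\beta\le2(2\alpha+1)r\beta$, so $(1+d_z)\delta/2\le r/2$ by \eqref{eq:ab}. Thus $z$ is unstable, and moves up by at most
\[
\frac{(2\alpha+4)r}{(2\alpha+2)r\beta}+\frac\delta2\le\frac2\beta .
\]
Hence $\xi_z$ increases in each round, and the hub is high when $\xi_z\ge a$ holds for the first time.
\end{proof}

The last gadget is the alternating path.

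\begin{definition}
Let $\ell$ and $e$ be integers with $\ell$ even, $2\le\ell\le e$ and $\ell^2\delta\le\frac1{16}$. An \emph{$(\ell,e)$-driver} of an agent $z$ is a path of new agents $p_1,\ldots,p_\ell$ whose edges have weight $16\ell e$, together with an edge $\{z,p_1\}$ of weight $e$. Initially $p_j$ has offset $\frac12$ for odd $j$ and $-\frac12$ for even $j$. \emph{Phase $j$} of the driver settles $\{p_1,\ldots,p_{j-1}\}$. The phases are executed in the order $1,\ldots,\ell$, and the agents of the driver move at no other time.
\end{definition}

\begin{lemma}
\label{lem:driver}
After phase $j$ of a driver, whatever the opinion of $z$ in $[0,1]$, the offset of $p_1$ is in $[\frac14,\frac12]$ if $j$ is odd, and in $[-\frac12,-\frac14]$ if $j$ is even.
\end{lemma}

The proofs of this lemma and of Lemma~\ref{lem:size} below are direct computations, and are given in Appendix~\ref{apx:missing}.

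\subsubsection{The Network}
Assume that $\delta\le2^{-69}$, and let $\ell\ge2$ be an even integer with $\ell^2\delta\le\frac1{16}$. We make no attempt to optimize constants. Let $L=\lfloor\log_2(1/\delta)\rfloor-68\ge1$. For $0\le k\le L$, let $\rho_k$ be the smallest power of $2$ that is at least $(1+\min\{k,L-k\})^2$. Then $\sum_k1/\rho_k<4$, and consecutive values of $\rho_k$ are within a factor $4$ of each other. We set
\[
\alpha_k=2^{11}\rho_k,\qquad\beta_k=2^{35+k}\alpha_k,\qquad a_k=\frac{\alpha_k}{2\beta_k}=2^{-36-k},\qquad M=2^{81}\,\ell\,\max_k\rho_k^2 .
\]
The weights in the tree are given by
\[
e_k=M4^k\Big(1+\sum_{j=k}^L\frac1{\rho_j}\Big)\quad\text{for }1\le k\le L+1,
\qquad e_0=6a_0e_1 .
\]
In particular, $e_k\le5M4^k$ for $k\ge1$, $e_{L+1}=M4^{L+1}$, and $e_0\le e_1$. Informally, $1/\rho_k$ is the relative loss that we allow at level $k$. These losses have a bounded sum, and they are constant at both ends of the tree, where \eqref{eq:ab} does not permit a large $\alpha$.

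Take a complete $8$-ary tree with levels $0,\ldots,L$, where level $k$ has $8^{L-k}$ agents and the root is at level $L$. An edge between levels $k-1$ and $k$ has weight $e_k$. We add the following agents.
\begin{itemize}
\item Each agent at level $0$ gets her own $(\ell,e_0)$-driver.
\item Each agent at level $k\ge1$ gets a \emph{counterweight}: a new neighbour, joined with weight $7e_k$, who has offset in $[a_{k-1},a_{k-1}+2/\beta_{k-1}]$ and is never selected.
\item The root gets $e_{L+1}$ \emph{followers}, each joined to it with weight $1$.
\item Each agent at level $k$ gets $r_k$ disjoint $(\alpha_k,\beta_k)$-batteries, where
\[
r_0=\frac{e_0+e_1}{\beta_0},\qquad r_k=\frac{15e_k+e_{k+1}}{\beta_k}\quad\text{for }k\ge1 .
\]
\end{itemize}
In this way every agent at level $k$ is an $(\alpha_k,\beta_k,r_k)$-hub, and
\begin{equation}
\label{eq:rk}
r_k\beta_k\le95M4^k\qquad\text{for }0\le k\le L .
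\end{equation}

\begin{lemma}
\label{lem:size}
All $e_k$ and $r_k$ are positive integers, $e_{L+1}$ is even, $e_0\ge\ell$, and every pair $(\alpha_k,\beta_k)$ satisfies \eqref{eq:ab}. Moreover, with $N=8^LM$, the network has $O(N)$ agents and total weight $O(\ell^2N)$, and its largest weight satisfies $Nw_{\max}=O(\delta^{-7})$.
\end{lemma}

\begin{proposition}
\label{prop:run}
The network has a run of length $\Omega(\ell N/\delta^2)$.
\end{proposition}
\begin{proof}
Initially all hubs are low, and the satellites have arbitrary opinions in $\Theta\cap[0,1]$.

\emph{The followers.} When the root has offset $\zeta$, the target of a follower $i$ has offset $(\zeta+\sigma_i)/2$. We start half of the followers at a grid point with offset nearest to $\zeta/2+1/4$, and the other half at a grid point with offset nearest to $\zeta/2-1/4$. Since $|\zeta|\le2a_L\le\frac18$ at all times, the followers are initially stable and their recommendations never change. Whenever they have just been settled, their average offset is within $\delta/2$ of $\zeta/2$.

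\emph{The run.} We go through the hubs of level $0$ one at a time. For each such hub $z_0$, let $z_0,z_1,\ldots,z_L$ be the path from it to the root. For $j=1,\ldots,\ell$ we perform the following \emph{wave}:
\begin{enumerate}
\item execute phase $j$ of the driver of $z_0$;
\item make $z_0,\ldots,z_L$, in this order, high if $j$ is odd and low if $j$ is even, using Lemma~\ref{lem:hub};
\item settle the followers.
\end{enumerate}
All hubs outside the path are low during these waves. Since $\ell$ is even, all hubs are low again when we pass to the next hub of level $0$. We must check that the input $H$ of $z_k$ satisfies the hypothesis of Lemma~\ref{lem:hub} when its turn comes.

\emph{The contribution of the parent.} Let $\eta$ be the offset of $z_{k+1}$ if $k<L$, and the average offset of the followers if $k=L$. In both cases the contribution to $H$ is $e_{k+1}\eta$, and
\begin{equation}
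\label{eq:parent}
|\eta|\le\frac{a_k}2+\frac4{\beta_k}\le a_k .
\end{equation}
Indeed, for $k<L$ the parent is high or low, and $\beta_{k+1}\ge\beta_k/2$. For $k=L$, the followers were last settled, or initialized, when the root was high or low, so $|\eta|\le a_L/2+1/\beta_L+\delta/2$.

\emph{Level $0$.} Here $H=6a_0e_1\xi_{p_1}+e_1\eta$. If $j$ is odd, Lemma~\ref{lem:driver} and \eqref{eq:parent} give $a_0e_1/2\le H\le4a_0e_1$. Since $r_0\beta_0/2\le e_1\le r_0\beta_0$ and $a_0\beta_0=\alpha_0/2$, we obtain
\[
6r_0\le\alpha_0r_0/8\le H\le2\alpha_0r_0 .
\]
If $j$ is even, the same bounds hold for $-H$.

\emph{Level $k\ge1$.} Since $a_{k-1}=2a_k$ and $\beta_{k-1}\ge\beta_k/8$, the offsets of the eight children and of the counterweight have absolute value in $[2a_k,2a_k+16/\beta_k]\subseteq[2a_k,4a_k]$. Together with \eqref{eq:parent}, this gives $|H|\le4a_kr_k\beta_k=2\alpha_kr_k$.

If $j$ is odd, one child is high and seven are low. The children and the counterweight then contribute at least $e_k(2a_k-112/\beta_k)$ to $H$. If $j$ is even, all eight children are low, and together with the counterweight they contribute at most $-e_k(2a_k-112/\beta_k)$. By the choice of the weights,
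\[
2a_ke_k-\frac{a_k}2\,e_{k+1}=\frac{2a_kM4^k}{\rho_k}=\frac{2^{11}M4^k}{\beta_k}.
\]
So $H$ for odd $j$, and $-H$ for even $j$, is at least
\[
\frac{2^{11}M4^k-112e_k-4e_{k+1}}{\beta_k}\ge\frac{(2048-560-80)M4^k}{\beta_k}\ge6r_k ,
\]
where the last inequality follows from \eqref{eq:rk}. Thus all waves can be performed.

\emph{The length of the run.} In each wave the offset of the root changes by at least $2a_L$. So the target of every follower changes by at least $a_L>\delta$, and every follower, being stable before the wave, makes a step. There are $8^L\ell$ waves. The run therefore has length at least $8^L\ell\,e_{L+1}=\ell N4^{L+1}\ge2^{-136}\,\ell N/\delta^2$.
\end{proof}

\subsubsection{Unweighted Networks}
It remains to remove the weights.

\begin{lemma}
\label{lem:lift}
Suppose that a network with $n$ agents and total weight $W$ has a run of length $T$. Then, for every integer $\Lambda\ge w_{\max}$ and for the same $b$ and $\delta$, some unweighted network with $\Lambda n$ agents and $\Lambda W$ edges has a run of length $\Lambda T$.
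\end{lemma}
\begin{proof}
Replace each agent $i$ by copies $(i,p)$, with $p\in\mathbb Z_\Lambda$, all having her initial opinion. For each edge $\{i,j\}$ with $i<j$, join $(i,p)$ to $(j,p+1),\ldots,(j,p+w_{ij})$. For all $i$ and $j$, every copy of $i$ has exactly $w_{ij}$ neighbours among the copies of $j$. So, when the copies of each agent hold her opinion, every copy of $i$ has the same cost function as $i$. Copies of the same agent are not adjacent. Hence each step of $i$ can be repeated by her $\Lambda$ copies, one after the other.
\end{proof}

\begin{theorem}
\label{thm:one}
There is an absolute constant $C$ such that, if $n\ge C\delta^{-7}$ and $n\le m\le n/\delta$, then
\[
T_1(n,m,\delta)=\Theta\left(\frac{\sqrt{nm}}{\delta^2}\right).
\]
\end{theorem}
\begin{proof}
In Theorem~\ref{thm:upper} we have $K\le n+2\delta m\le3n$ and $4W+K\le7m$, which gives the upper bound.

If $\delta>2^{-69}$, then $\sqrt{nm}/\delta^2=O(n)$. In this case the lower bound is given by $n$ isolated agents with opinion $\delta$, each of whom moves to $0$.

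Otherwise, let $\ell$ be the largest even integer that is at most $\max\{2,\frac14\sqrt{m/n}\}$. Then $\frac18\sqrt{m/n}\le\ell\le2\sqrt{m/n}$ and $\ell^2\delta\le\frac1{16}$. Consider the network built above for this $\ell$. By Lemma~\ref{lem:size}, it has at most $C_1N$ agents and total weight at most $C_1\ell^2N$, for an absolute constant $C_1$. Let $\Lambda=\lfloor n/(4C_1N)\rfloor$. Since $Nw_{\max}=O(\delta^{-7})$, we have $\Lambda\ge w_{\max}$ if $C$ is large enough. Lemma~\ref{lem:lift} gives an unweighted network with at most $n$ agents and at most $\ell^2n/4\le m$ edges. By Proposition~\ref{prop:run}, it has a run of length
\[
\Omega(\Lambda\ell N/\delta^2)=\Omega(\ell n/\delta^2)=\Omega(\sqrt{nm}/\delta^2).\qedhere
\]
\end{proof}

Taking $m=n$ in Theorems~\ref{thm:zero} and~\ref{thm:one} isolates the effect of the platform.

\begin{corollary}
There is an absolute constant $C$ such that, if $n\ge C\delta^{-7}$, then
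\[
T_0(n,n,\delta)=\Theta(n/\delta^{3/2})\qquad\text{and}\qquad T_1(n,n,\delta)=\Theta(n/\delta^2).
\]
In particular, the factor $1/\delta^2$ in \eqref{eq:old} cannot be replaced by any function of $\delta$ that is $o(1/\delta^2)$, even for unweighted networks and $b=1$.
\end{corollary}

\section{Conclusions}
We have determined how the worst-case convergence time on large sparse networks depends on the discretization factor. The exponent $2$ given by the potential function is correct for the model with recommendations, and it is caused by them: without the platform the exponent is $3/2$. For $b=1$, the worst-case number of steps per edge passes from order $\delta^{-2}$ to order $\delta^{-3/2}$ as the ratio $m/n$ grows from $1$ to $1/\delta$.

Some questions remain open. For $b=1$ and $m$ much larger than $n/\delta$, Theorem~\ref{thm:upper} gives $O(m/\delta^{3/2})$, and we have no matching lower bound. The networks of Theorem~\ref{thm:one} contain agents whose degree grows with $1/\delta$, and the exponent may be smaller when the maximum degree is bounded. Finally, our lower bounds say nothing about the random order of updates used in the experiments of \citep{acf}, for which a better upper bound may hold.

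\appendix
\section{Missing Proofs from Section~\ref{sec:with}}
\label{apx:missing}

\begin{proof}[Proof of Lemma~\ref{lem:driver}]
Let $\Gamma=16\ell e$. After phase $j$, agent $p_j$ still has her initial offset. Each of $p_1,\ldots,p_{j-1}$ is stable, so her pull has absolute value at most $(1+2\Gamma)\delta/2\le2\Gamma\delta$. For $i<j$, the edges among $p_1,\ldots,p_i$ cancel in the sum of the pulls, and we get
\[
\sum_{t=1}^iF_{p_t}=\Gamma(\xi_{p_{i+1}}-\xi_{p_i})+e(\xi_z-\xi_{p_1})+\sum_{t=1}^i(\sigma_{p_t}-\xi_{p_t}).
\]
Hence $\Gamma|\xi_{p_{i+1}}-\xi_{p_i}|\le2\ell\Gamma\delta+e+\ell\le2\ell\Gamma\delta+2e$. Summing over $i<j$ yields
\[
|\xi_{p_j}-\xi_{p_1}|\le2\ell^2\delta+\frac{2\ell e}\Gamma\le\frac18+\frac18=\frac14 .
\]
The lemma follows, since all offsets lie in $[-\frac12,\frac12]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
\emph{Integrality.} Let $P=\max_k\rho_k$, which is a multiple of every $\rho_k$. For $k\ge1$, the weight $e_k$ is an integer multiple of $2^{81}4^kP\ell$, and $e_0=3\cdot2^{-35}e_1$ is an integer multiple of $2^{46}P\ell$. Since $\beta_k=2^{46+k}\rho_k$, it divides both $e_k$ and $e_{k+1}$, for $0\le k\le L$. So all $r_k$ are positive integers, $e_{L+1}$ is even, and $e_0\ge\ell$.

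\emph{Condition \eqref{eq:ab}.} Clearly $\alpha_k\ge4$. Let $p=\min\{k,L-k\}$. We have $\rho_k\le2(1+p)^2$, and $(1+p)^4\le2^{6+p}$ for every integer $p\ge0$. Thus $\alpha_k^2\le2^{30+p}$. Using $p\le k$ we obtain
\[
(2\alpha_k+1)^3\le27\alpha_k^3\le2^{35+k}\alpha_k=\beta_k .
\]
Using $p\le L-k$ and $2^L\delta\le2^{-68}$ we obtain
\[
(2\alpha_k+1)\beta_k\delta\le3\cdot2^{35+k}\alpha_k^2\,\delta\le3\cdot2^{65+L}\delta\le\tfrac38 .
\]

\emph{Size.} By \eqref{eq:rk}, a hub at level $k$ has $r_k(2\alpha_k+1)\le r_k\beta_k\le95M4^k$ satellites. Each of them has weighted degree $\beta_k+2\alpha_k\le2\beta_k$. So the external edges of the hub and the edges of its satellites have total weight at most
\[
r_k\beta_k+2(2\alpha_k+1)r_k\beta_k=O\big(M4^k(k+1)^2\big).
\]
Level $k$ has $8^{L-k}$ hubs, and
\[
\sum_{k=0}^L8^{L-k}M4^k(k+1)^2=N\sum_{k=0}^L2^{-k}(k+1)^2=O(N).
\]
Hence there are $O(N)$ hubs, counterweights and satellites, and all edges outside the paths of the drivers have total weight $O(N)$. There are also two anchors, $M4^{L+1}\le4N$ followers, and $8^L\ell\le N$ agents in the drivers. Since $e_0\le20M$, the paths of the drivers have total weight at most $8^L\cdot16\ell^2e_0=O(\ell^2N)$.

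Finally, every weight is at most $16\ell e_0$ or at most $r_k\beta_k$ for some $k$, so $w_{\max}=O(M/\delta^2)$. Moreover, $N\le M/\delta^3$ and $M=O(\delta^{-1/2}\log^4(1/\delta))$. Therefore $Nw_{\max}=O(\delta^{-6}\log^8(1/\delta))=O(\delta^{-7})$.
\end{proof}

\end{document}
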